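\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}_c}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the regularization theorem\\
for the buckling eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ and $K_G$ be real symmetric matrices that may have common null
vectors, with $K$ positive semi-definite. Suppose that the pencil
$K-\lambda K_G$ is simultaneously diagonalizable and that the real shift
$\sigma\neq0$ is not an eigenvalue. Lin, Xie, Grimes and Bai showed that an
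explicit low-rank update $M$ of $K$ is positive definite, and that
$C=(K-\sigma K_G)^{\dagger}K$ is symmetric in the $M$-inner product. Their
proof goes through the Fix--Heiberger reduction, a canonical form of the
pencil and an eigenvalue decomposition of $C$. We give a proof of a few
lines that needs none of these. Symmetry holds because the update
annihilates $C$. Definiteness holds because a null vector of $M$ would start
a Jordan chain of the pencil. The canonical form then becomes a consequence
of the theorem. We also show that diagonalizability is necessary for $C$ to
be symmetric in any inner product, and we describe all the regularizing
updates of least rank.

\medskip
\noindent{\bf Keywords:} buckling analysis, singular pencil, spectral
transformation, semi-definite inner product

\noindent{\bf Mathematics Subject Classifications:} 65F15, 15A18, 15A22
\end{abstract}

\section{Introduction}

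This paper concerns the eigenvalue problem
\begin{equation}\label{eq:prob}
Kx=\lambda K_Gx
\end{equation}
for real symmetric $n\times n$ matrices $K$ and $K_G$, with $K$ positive
semi-definite. Put $\Zc=\Nul(K)\cap\Nul(K_G)$. Let $Z=[Z_N\ Z_C]\in
\R^{n\times m}$ be a basis of $\Nul(K)$ in which $Z_C$ is a basis of $\Zc$;
either block may be empty. Vectors in $\Zc$ solve \eqref{eq:prob} for every
$\lambda$, so we call $(\lambda,x)$ an eigenpair only if
$0\neq x\in\Zc^{\perp}$. We use the two hypotheses of Lin, Xie, Grimes and
Bai \cite{LXGB}, and say in each statement which of them is needed.
\begin{itemize}
\item[(A1)] The pencil is simultaneously diagonalizable: $UKV$ and $UK_GV$
are diagonal for some non-singular $U$ and $V$. This includes
diagonalization by congruence, $U=V^T$.
\item[(A2)] The shift $\sigma$ is real, non-zero and not an eigenvalue.
The last condition means that $\Nul(K-\sigma K_G)=\Zc$.
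\end{itemize}

In structural mechanics, \eqref{eq:prob} determines buckling loads, and
$\Nul(K)$ consists of the rigid body modes. For positive definite $K$, the
eigenvalues near $\sigma$ are usually found by running the Lanczos method on
$(K-\sigma K_G)^{-1}K$ in the $K$-inner product \cite{ER,GLS}. For singular
$K$ this is only a semi-inner product, and it does not detect error
components in $\Nul(K)$. Nour-Omid, Parlett, Ericsson and Jensen \cite{NPEJ}
and Meerbergen and Spence \cite{MS} remove such components by purification,
and G.~W.~Stewart \cite{St} analyzes their growth. If $\Zc\neq\{0\}$, the
inverse does not exist either. General singular pencils can be treated by
perturbing or bordering the pencil \cite{HMP,MW}.

The approach of \cite{LXGB} keeps the pencil and changes the operator and
the inner product, to
\begin{equation}\label{eq:CM}
C=(K-\sigma K_G)^{\dagger}K,\qquad
M=K+(K_GZ_N)H_N(K_GZ_N)^T+Z_CH_CZ_C^T,
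\end{equation}
with any symmetric positive definite $H_N$ and $H_C$. The main theorem of
that work \cite[Theorem~3]{LXGB} states that, under (A1) and (A2), $M$ is
positive definite and $C$ is symmetric in the $M$-inner product. Together
with the correspondence of eigenpairs \cite[Theorem~2]{LXGB}, this justifies
applying the Lanczos method to $C$. The proof given there has four stages:
\begin{enumerate}
\item the Fix--Heiberger reduction \cite{FH} to a $5\times5$ block form;
\item five further congruences, leading to a canonical form with basis $W$;
\item an eigenvalue decomposition of $C$ in that basis;
\item the expansion of $Z$ in that basis, and the evaluation of $W^TMW$ and
$W^TMCW$.
\end{enumerate}
We know of no other proof. Our numbering and comparisons refer to the
October 2019 preprint of \cite{LXGB}; we have not compared with the journal
text.

Here we remove all four stages. The symmetry rests on one observation.
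Multiplying $(K-\sigma K_G)C=K$ on the left by $Z_N^T$ gives
$(K_GZ_N)^TC=0$. Hence $MC=KC$, and $KC=K(K-\sigma K_G)^{\dagger}K$ is
visibly symmetric. The definiteness is a direct check on a null vector of
$M$. The two arguments are independent: the first uses only (A2) and the
second only (A1).

Several ingredients are not ours. The matrices \eqref{eq:CM} are those of
\cite{LXGB}, and the first two identities of Lemma~\ref{lem:C} are contained
in \cite[Theorem~4]{LXGB}. There they are proved after the main theorem and
used to compute products with $C$. For regular pencils, the symmetry of $KC$
and the idea of working in the range of the transformed operator are
classical \cite{NPEJ,MS}; see also \cite[\S8.6]{Templates}. Testing a sum of
semi-definite matrices on their common null vectors is familiar from
augmented Lagrangian methods \cite{GG}. Our contribution is to see that
these facts and the identity $(K_GZ_N)^TC=0$ make the canonical form
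unnecessary.

The proof of the main theorem is complete by the end of
\S\ref{sec:reg}, and everything after it is a supplement. We recover the
canonical form in \S\ref{sec:can}, prove two converse statements in
\S\ref{sec:conv}, and rederive the eigenvalue count of \cite{LXGB} in
\S\ref{sec:count}. A small example in \S\ref{sec:ex} and some remarks in
\S\ref{sec:end} close the paper.

We write $\Ran(S)$, $\Nul(S)$ and $S^{\dagger}$ for the range, nullspace and
Moore--Penrose inverse of a matrix $S$, and $\Pc$ for the orthogonal
projector onto $\Zc^{\perp}$. For symmetric $S$, the numbers of positive and
negative eigenvalues are $\nu_+(S)$ and $\nu_-(S)$. The main proof uses only
the following textbook facts about a symmetric $S$ \cite{GVL}:
$S^{\dagger}$ is symmetric; $\Ran(S^{\dagger})=\Ran(S)=\Nul(S)^{\perp}$;
$SS^{\dagger}=S^{\dagger}S$ is the orthogonal projector onto $\Ran(S)$; and
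if $S$ is positive semi-definite, then $x^TSx=0$ implies $Sx=0$. Throughout,
\[
A=K-\sigma K_G,\qquad C=A^{\dagger}K,\qquad F=[K_GZ_N\ \ Z_C].
\]

\section{Theory}

\subsection{The spectral transformation}

We begin with the three identities that replace the eigenvalue decomposition
of $C$.

\begin{lemma}\label{lem:C}
Under {\rm(A2)}, we have $AC=K$, $Z_C^TC=0$ and $(K_GZ_N)^TC=0$. In
particular, $F^TC=0$.
\end{lemma}

\begin{proof}
By (A2),
\[
\Ran(A^{\dagger})=\Ran(A)=\Zc^{\perp}\supseteq\Nul(K)^{\perp}=\Ran(K).
\]
Hence $AC=AA^{\dagger}K=K$ and $Z_C^TC=0$. Since $Z_N^TK=0$,
\[
0=Z_N^TK=Z_N^TAC=-\sigma(K_GZ_N)^TC,
\]
and $\sigma\neq0$.
\end{proof}

The correspondence of eigenpairs, \cite[Theorem~2]{LXGB}, follows at once.
It does not require (A1).

\begin{theorem}\label{thm:eig}
Assume {\rm(A2)} and let $0\neq x\in\Zc^{\perp}$. Then $Kx=\lambda K_Gx$ for
some $\lambda\neq0$ if and only if $Cx=\mu x$ for some $\mu\notin\{0,1\}$.
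The two eigenvalues are related by $\mu=\lambda/(\lambda-\sigma)$.
\end{theorem}

\begin{proof}
The vector $Cx-\mu x$ lies in $\Zc^{\perp}$, where $A$ is injective. As
$AC=K$,
\[
Cx=\mu x\iff Kx=\mu Ax\iff(\mu-1)Kx=\sigma\mu K_Gx.
\]
The map $\mu\mapsto\lambda=\sigma\mu/(\mu-1)$ is a bijection from the scalars
other than $0,1$ onto the scalars other than $0,\sigma$, with inverse
$\mu=\lambda/(\lambda-\sigma)$. The value $\lambda=\sigma$ is excluded by
(A2).
\end{proof}

\subsection{The regularized inner product}\label{sec:reg}

We now prove the main theorem. From here on, $H$ is any symmetric positive
definite $m\times m$ matrix and
\begin{equation}\label{eq:M}
M=K+FHF^T.
\end{equation}
The choice $H=\diag(H_N,H_C)$ gives the matrix in \eqref{eq:CM}, so the
following statement contains \cite[Theorem~3]{LXGB}.

\begin{theorem}\label{thm:main}
Let $M$ be given by \eqref{eq:M}.
\begin{itemize}
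\item[(i)] Under {\rm(A1)}, $M$ is positive definite.
\item[(ii)] Under {\rm(A2)}, $MC=KA^{\dagger}K$, which is a symmetric matrix.
\end{itemize}
Thus, under both hypotheses, $C$ is symmetric in the inner product $x^TMy$.
\end{theorem}

\begin{proof}
(i) Both terms of \eqref{eq:M} are positive semi-definite. Suppose that
$x^TMx=0$. Then $Kx=0$ and $F^Tx=0$. The vector $K_Gx$ is orthogonal to
$Z_N$ because $F^Tx=0$, and to $Z_C$ because $K_GZ_C=0$. So it lies in
$\Nul(K)^{\perp}=\Ran(K)$, and we have
\begin{equation}\label{eq:chain}
Kx=0,\qquad K_Gx=Ky\ \text{ for some }y,\qquad x\in\Zc^{\perp}.
\end{equation}
By (A1), write $UKV=\diag(k_i)$, $UK_GV=\diag(g_i)$, $x=V\xi$ and $y=V\eta$.
Then $k_i\xi_i=0$ and $g_i\xi_i=k_i\eta_i$. Whether $k_i=0$ or $\xi_i=0$, we
get $g_i\xi_i=0$. Hence $K_Gx=0$, and $x\in\Zc\cap\Zc^{\perp}=\{0\}$.

(ii) By Lemma~\ref{lem:C}, $MC=KC+FH(F^TC)=KA^{\dagger}K$.
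\end{proof}

\begin{remark}
The proof does not use that $K_G$ is indefinite or that $\Zc\neq\{0\}$, so
regular pencils are included. It also applies unchanged if the columns of
$Z$ and $Z_C$ merely span $\Nul(K)$ and $\Zc$. For $x\neq0$, the relations
\eqref{eq:chain} describe a Jordan chain of length two at $\lambda=0$. The
only role of (A1) is to exclude such a chain.
\end{remark}

\begin{remark}
Under (A2), Lemma~\ref{lem:C} gives $Mv=Kv$ for all $v\in\Ran(C)$. In exact
arithmetic, a Lanczos process for $C$ started in $\Ran(C)$ therefore
produces the same vectors and coefficients with $M$ as with $K$, for every
$H$. The update acts only once rounding errors have moved the iterates out
of $\Ran(C)$.
\end{remark}

\subsection{The canonical form as a consequence}\label{sec:can}

The canonical form \cite[Theorem~1]{LXGB} can now be obtained from
Theorem~\ref{thm:main}(i), without the Fix--Heiberger reduction.

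\begin{theorem}\label{thm:can}
Suppose that $M$ is positive definite, as it is under {\rm(A1)}. Then there
is a non-singular $W=[W_1\ W_2\ W_3]$ with $W_3=Z_C$ and
$W_3^T[W_1\ W_2]=0$ such that
\begin{equation}\label{eq:can}
W^TKW=\diag(I,0,0),\qquad W^TK_GW=\diag(\Lambda_1,\Lambda_2,0).
\end{equation}
Here $\Lambda_1$ and $\Lambda_2$ are real and diagonal, and $\Lambda_2$ is
non-singular and orthogonally similar to $Z_N^TK_GZ_N$.
\end{theorem}

\begin{proof}
On $\Nul(F^T)$ the form $x^TKx=x^TMx$ is positive definite. This subspace
therefore meets $\Nul(K)$ only in $0$. Its dimension is at least $n-m$, so
\begin{equation}\label{eq:split}
\R^n=\Nul(F^T)\oplus\Nul(K).
\end{equation}
By the spectral theorem, $\Nul(F^T)$ has a basis $W_1$ with $W_1^TKW_1=I$
and $W_1^TK_GW_1=\Lambda_1$ diagonal. Choose an orthogonal $Q$ for which
$\Lambda_2=Q^TZ_N^TK_GZ_NQ$ is diagonal, and put $W_2=\Pc Z_NQ$ and
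$W_3=Z_C$.

The columns of $W_2-Z_NQ$ lie in $\Zc$. Hence $[W_2\ W_3]$ is a basis of
$\Nul(K)$, $W$ is non-singular, $K_GW_2=K_GZ_NQ$ and
$W_2^TK_GW_2=\Lambda_2$. From $F^TW_1=0$ we get $W_2^TK_GW_1=0$ and
$W_3^TW_1=0$, while $W_3^TW_2=0$ by construction. This proves
\eqref{eq:can}. A zero on the diagonal of $\Lambda_2$ would give a column
$w$ of $W_2$ with $W^TK_Gw=0$. Then $w\in\Zc\cap\Zc^{\perp}=\{0\}$, which is
impossible.
\end{proof}

\section{Converse statements}\label{sec:conv}

We first show that no other choice of inner product can avoid (A1). The
equivalence of (a) and (c) below can also be read from
\cite[Appendix~A]{LXGB}.

\begin{theorem}\label{thm:conv}
Under {\rm(A2)}, the following are equivalent:
\begin{itemize}
\item[(a)] {\rm(A1)} holds;
\item[(b)] $M$ is positive definite;
\item[(c)] $Z_N^TK_GZ_N$ is non-singular;
\item[(d)] $C$ is symmetric in some inner product on $\R^n$.
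\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, (a) implies (b) and (b) implies (d). By
Theorem~\ref{thm:can}, (b) implies (a) and (c). It remains to deduce (b)
from each of (c) and (d). Let $x^TMx=0$. Then $F^Tx=0$ and \eqref{eq:chain}
holds, since these were derived without (A1).

Assume (c) and write $x=Z_Na+Z_Cb$. Then $0=Z_N^TK_Gx=Z_N^TK_GZ_Na$. So
$a=0$ and $x\in\Zc\cap\Zc^{\perp}=\{0\}$.

Assume (d), with inner product $\langle\cdot,\cdot\rangle$. By
\eqref{eq:chain}, $Cx=0$ and $x=A^{\dagger}Ax=-\sigma Cy$. Thus
$\langle x,x\rangle=-\sigma\langle y,Cx\rangle=0$, and again $x=0$.
\end{proof}

Next we show that \eqref{eq:M} lists all the regularizing updates of least
rank.

\begin{theorem}\label{thm:uniq}
Assume {\rm(A1)} and {\rm(A2)}. Let $\Delta$ be a symmetric matrix such that
$K+\Delta$ is positive definite and $(K+\Delta)C$ is symmetric. Then
$\rank\Delta\geq m$. If equality holds, then $\Delta=F\widetilde HF^T$ for a
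symmetric positive definite $\widetilde H$.
\end{theorem}

\begin{proof}
The matrix $Z^T\Delta Z=Z^T(K+\Delta)Z$ is positive definite, so
$\rank(\Delta Z)=m$ and $\rank\Delta\geq m$. Suppose that $\rank\Delta=m$,
so that $\Ran(\Delta)=\Ran(\Delta Z)$. Since $KC$ is symmetric, so is
$\Delta C$. Hence $C^T\Delta Z=\Delta CZ=0$, that is,
$\Ran(\Delta)\subseteq\Nul(C^T)$.

From $C=A^{\dagger}K$ and $AC=K$ we have $\rank C=\rank K=n-m$. Also
$C^TF=0$, and $\rank F=m$ by \eqref{eq:split}. Therefore
$\Nul(C^T)=\Ran(F)$, and $\Delta=F\widetilde HF^T$ with the symmetric matrix
$\widetilde H=F^{\dagger}\Delta(F^{\dagger})^T$. Finally,
$Z^T\Delta Z=(F^TZ)^T\widetilde H(F^TZ)$ is positive definite and $F^TZ$ is
square. So $F^TZ$ is non-singular and $\widetilde H$ is positive definite.
\end{proof}

\section{Counting eigenvalues}\label{sec:count}

For completeness we recover \cite[Theorem~6]{LXGB}. Once
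Theorem~\ref{thm:can} is available, the argument is essentially the one given
there. It uses Sylvester's law, which says that congruent symmetric matrices
have the same inertia.

Let $n_c=\dim\Zc$ and let $\alpha\neq0$ be real. Denote by $n(\alpha)$ the
number of eigenvalues strictly between $0$ and $\alpha$, where $\lambda$ is
counted $\dim\Nul(K-\lambda K_G)-n_c$ times. Let $E$ consist of $n-n_c$
columns of $I_n$, chosen so that $[E\ Z_C]$ is non-singular, and put
\[
S_\alpha=E^T(K-\alpha K_G)E,\qquad
B_\alpha=\begin{bmatrix}K-\alpha K_G&Z_C\\ Z_C^T&0\end{bmatrix}.
\]

\begin{theorem}\label{thm:count}
Under {\rm(A1)},
\[
n(\alpha)+\nu_+(\alpha Z_N^TK_GZ_N)
=\nu_-(K-\alpha K_G)=\nu_-(S_\alpha)=\nu_-(B_\alpha)-n_c.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:can},
$W^T(K-\alpha K_G)W=\diag(I-\alpha\Lambda_1,\,-\alpha\Lambda_2,\,0)$, and the
same holds with any $\lambda$ in place of $\alpha$. The non-zero eigenvalues
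of the pencil are thus the reciprocals of the non-zero diagonal entries
$\theta$ of $\Lambda_1$. Such a reciprocal lies strictly between $0$ and
$\alpha$ exactly when $1-\alpha\theta<0$. This gives the first equality.

The congruence by $[E\ Z_C]$ takes $K-\alpha K_G$ to $\diag(S_\alpha,0)$,
which gives the second. For the third, the matrix
$X=[\Pc E\ \ Z_C(Z_C^TZ_C)^{-1}]$ is non-singular, and the congruence by
$\diag(X,I_{n_c})$ takes $B_\alpha$ to
\[
\diag\left(S_\alpha,
\begin{bmatrix}0&I_{n_c}\\ I_{n_c}&0\end{bmatrix}\right).
\]
The last block has $n_c$ negative eigenvalues.
\end{proof}

\section{An example}\label{sec:ex}

The following family shows the separate roles of the two hypotheses. For
real $t<1$, take
\[
K=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
K_G=\begin{bmatrix}1&1&0\\1&t&0\\0&0&0\end{bmatrix},\qquad\sigma=1.
\]
Let $Z_N$ and $Z_C$ be the second and third coordinate vectors, and let
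$H=I_2$. Then $Z_N^TK_GZ_N=t$, hypothesis (A2) holds for every $t$, and
\[
C=\begin{bmatrix}t&0&0\\-1&0&0\\0&0&0\end{bmatrix},\qquad
M=\begin{bmatrix}2&t&0\\t&t^2&0\\0&0&1\end{bmatrix},\qquad
MC=KC=\begin{bmatrix}t&0&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
The product $MC$ is always symmetric, but $\det M=t^2$. For $t\neq0$, the
matrix $M$ is positive definite, and the eigenvalue $\mu=t$ of $C$
corresponds to $\lambda=t/(t-1)$. For $t=0$, (A1) fails. The matrix $C$ is
then non-zero and nilpotent, so it is not symmetric in any inner product.

\section{Concluding remarks}\label{sec:end}

The regularization theorem of \cite{LXGB} reduces to two facts. At a
non-zero shift that is not an eigenvalue, $F^TC=0$. For a simultaneously
diagonalizable pencil, $\Nul(F^T)\cap\Nul(K)=\{0\}$. Neither fact needs a
canonical form. All the results here concern exact arithmetic, and they do
not say which $H$ is best in the presence of rounding errors.

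\end{document}
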